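# Exact Logarithmic Small-Loss Bounds in Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona, Cesa-Bianchi and Gentile showed that smooth $c$-exp-concave losses in dimension $d$ admit regret logarithmic in the loss $L$ of the competitor. Their coefficient is of order $d(1/c+GU)$, where $G$ bounds the gradients and $U$ is the radius of the domain. We determine the minimax regret up to an additive constant, for every degree of smoothness. For losses of Hölder exponent $\nu\in[0,1]$ it equals
$$\frac{d}{(1+\nu)c}\ln L+\mathcal O(1).$$
One deterministic second-order algorithm attains this value up to an additional $\frac2c\ln\ln L$. It uses one gradient per round and knows neither $L$ nor the smoothness parameters. For $H$-smooth losses on any convex body $\mathcal S$ we also find the constant term: the minimax regret is $\frac{d}{2c}\ln\frac{2c^2HL}{\pi d}+\frac1c\ln\operatorname{vol}(\mathcal S)+o(1)$.

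## 1 Introduction

In online convex optimization a learner repeatedly picks a point of a convex set $\mathcal S\subset\mathbb R^d$ and pays the value of a convex loss at that point. Its regret compares the total payment with that of a fixed competitor. For $c$-exp-concave losses, exponential weights has regret at most $\frac dc(1+\ln(T+1))$ after $T$ rounds. The Online Newton Step (ONS) has regret of order $d(1/c+GU)\ln T$, where $G$ bounds the gradients and $U$ is the radius of $\mathcal S$ [Hazan et al., 2007]. For portfolio selection the coefficient of $\ln T$ can be lowered to half the dimension [Cover and Ordentlich, 1996].

These bounds grow with $T$ even when the competitor predicts perfectly. Motivated by a question of Vovk [2001], Orabona et al. [2012, Theorem 1] proved that, for smooth losses, $T$ can be replaced by the loss $L$ of the competitor. The coefficient of $\ln L$ in their bound is at least $d\max\{1/c,\,8GU\}$. Later work obtained such bounds with unknown curvature [Zhang et al., 2021] and with fewer projections [Wang et al., 2025], again with a coefficient of order $d(1/c+GU)$. Tsai et al. [2023] gave data-dependent bounds for portfolio selection, where the gradients are unbounded.

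This leaves open what the right coefficient is, and how much of it is due to smoothness. We answer both questions. If the losses have Hölder exponent $\nu\in[0,1]$, the minimax regret is
$$\frac{d}{(1+\nu)c}\ln L+\mathcal O(1)$$
(Theorems 1 and 2). The setting of Orabona et al. is $\nu=1$. There our coefficient is smaller than theirs by a factor of at least $\max\{2,16cGU\}$. At $\nu=0$ no smoothness is assumed, and the optimal coefficient is exactly twice that of the smooth case. Informally, the learner pays $\frac dc\ln(1/\delta)$ to locate the competitor within distance $\delta$, and the adversary can enforce this payment at a loss of order $\delta^{-(1+\nu)}$.

In the last part of the paper we return to $\nu=1$ and compute the minimax regret up to a vanishing error (Theorem 3). The formula resembles that of Rissanen [1996] for universal coding. The loss of the competitor takes the place of the sample size, and the Euclidean volume takes the place of the Fisher volume.

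The work closest to ours in technique is that of Sakaue [2026], who proves $\mathcal O(\sqrt L)$ regret for nonsmooth convex losses. His algorithm adds quadratic terms to a regularizer and revokes each of them once the iterate has moved far enough, a device he credits to Gupta et al. (2026). We borrow this mechanism, including the fact that a revoked term pays for the round that created it. Our new steps are to use revocation to extract the full curvature of an exp-concave loss, and to bound the remaining rounds by a potential that is sharp for every $\nu$.

## 2 Definitions

Let $\mathcal S\subset\mathbb R^d$ be compact and convex, with nonempty interior, and assume $\|u\|\le U$ on $\mathcal S$. In round $t$ the learner plays $w_t\in\mathcal S$ and observes $\nabla_t=\nabla\ell_t(w_t)$. We write
$$L_T(u)=\sum_{t=1}^T\ell_t(u),\qquad R_T(u)=\sum_{t=1}^T\ell_t(w_t)-L_T(u).$$

All losses are assumed to be differentiable, nonnegative and $c$-exp-concave (that is, $e^{-c\ell_t}$ is concave), with $\|\nabla\ell_t\|\le G$ on $\mathcal S$. We set $\kappa=1+2cGU$ and $[x]_+=\max\{x,0\}$. The letter $C$ denotes absolute constants.

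For $\nu\in[0,1]$, a loss is *$(H,\nu)$-smooth* if
$$\|\nabla\ell(w)\|^{1+\nu}\le4H\,\ell(w)^\nu\qquad\text{for all }w\in\mathcal S.\tag{1}$$
For $\nu=1$ this is the $H$-smoothness of Orabona et al. [2012]; see also Srebro et al. [2010]. For $\nu=0$ we take $H=G/4$ and $0^0=1$, so that (1) is no restriction. For $\nu>0$, it holds for every nonnegative function on $\mathbb R^d$ whose gradient is $\nu$-Hölder with constant $H$. To see this, take a step of length $(\|\nabla\ell(w)\|/H)^{1/\nu}$ against the gradient.

Orabona et al. apply (1) to the shifted losses $\ell_t-\min_{\mathcal S}\ell_t$. Our results cover this convention too: our algorithms see only gradients, and the losses in our lower bounds have minimum zero.

The *minimax regret* $\mathcal R_\nu(L)$ is the infimum over algorithms of $\sup R_T(u)$. The supremum is over all $T$, all sequences of $(H,\nu)$-smooth losses, and all $u\in\mathcal S$ with $L_T(u)\le L$.

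Replacing $(\ell_t,H,G,L)$ by $(c\ell_t,cH,cG,cL)$ reduces everything to $c=1$. **We state results for general $c$, and write algorithms and proofs for $c=1$.** Concavity of $e^{-\ell_t}$ then gives
$$e^{\ell_t(w)-\ell_t(u)}\le1+\nabla\ell_t(w)^\top(w-u)\qquad\text{for }u,w\in\mathcal S.\tag{2}$$

We handle the constraint as in Cutkosky [2020]. Given $z,g\in\mathbb R^d$, let $x=\Pi(z)$ be the Euclidean projection of $z$ on $\mathcal S$, and let $n=z-x$. The *correction of $g$ at $z$* is $h=g+[-g^\top n]_+\,n/\|n\|^2$, with $h=g$ if $n=0$. Either $h=g$, or $h$ is the component of $g$ orthogonal to $n$. Since $h^\top n\ge0$ and $n^\top(x-u)\ge0$ for $u\in\mathcal S$, we have
$$\|h\|\le\|g\|,\qquad g^\top(x-u)\le h^\top(z-u)\quad\text{for all }u\in\mathcal S.\tag{3}$$

## 3 Upper bounds

Let $s$ be the linearized regret of a round. By (2), exp-concavity provides a gain of $s-\ln(1+s)$. This gain behaves like $s^2/2$ near zero but is only linear at infinity. ONS needs a quadratic lower bound on it over the whole range of $s$, which is why $GU$ enters its coefficient. Algorithm 1 uses almost the full curvature at zero, and withdraws it when the iterate moves away.

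A *term* is a tuple $(h,p,\beta,a)$ with $h,p\in\mathbb R^d$ and $\beta,a>0$. Its *tension* at a point $z$ is $\beta h^\top(p-z)$. The algorithm keeps a set of active terms, and at all times
$$A=\lambda I+\sum_{\text{active terms}}\beta\,hh^\top .$$

**Algorithm 1** (Revocable Newton Step)

*Input:* $\Gamma>0$ and $\epsilon_1,\epsilon_2,\ldots\in[0,1/4]$.

*Initialize:* $\lambda=64\Gamma^2+d/U^2$, $z=0$, and no active terms.

For $t=1,2,\ldots$:

1. Set $z_t=z$ and play $x_t=\Pi(z_t)$. Receive $g_t$ with $\|g_t\|\le\Gamma$, and let $h_t$ be its correction at $z_t$. If $h_t=0$, go to the next round.
2. For one unit of time, move $z$ with velocity $-A^{-1}h_t$. Whenever the tension of an active term $(h,p,\beta,a)$ reaches $\pm a$, *revoke* that term: remove it and continue with the new $A$.
3. Set $\sigma_t=h_t^\top A^{-1}h_t$, $\;a_t=\sigma_t^{1/3}$ and $\beta_t=1/(1+4a_t+2\epsilon_t)$.
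4. Activate $(h_t,z,\beta_t,a_t)$. If $\epsilon_t>0$, also activate $(h_t,z,\epsilon_t^2/(2\sigma_t),\epsilon_t)$.

Step 2 and the second term of Step 4 are adapted from Sakaue [2026]. The path of $z$ over $T$ rounds has at most $3T$ linear pieces. Each can be computed with $\mathcal O(d^2+dT)$ arithmetic operations, amortized.

The next theorem is our main upper bound. Its second part refers to Algorithm 2, a mixture of copies of Algorithm 1 defined in Section 3.2. Neither part requires knowledge of $H$ or $\nu$.

**Theorem 1.** *Let the losses be $(H,\nu)$-smooth for some $\nu\in[0,1]$, and put*
$$\Psi_\nu(L)=\frac d{2c}\ln\left(1+\frac{U^2}{d}\Big(cH\big(1+\tfrac{cL}{d}\big)\Big)^{\frac2{1+\nu}}\right).$$
*The following hold for all $T$ and all $u\in\mathcal S$.*

1. *If $L_T(u)\le L$, then Algorithm 1 run with $g_t=c\nabla_t$, $\Gamma=cG$ and $\epsilon_t=\frac1{16(1+cL/d)}$ satisfies*
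$$R_T(u)\le\Psi_\nu(L)+\frac Cc\,(d+\kappa^2).$$
2. *Algorithm 2, which depends only on $\mathcal S,U,c,G$, satisfies, with $L=L_T(u)$,*
$$R_T(u)\le\Psi_\nu(L)+\frac2c\ln\ln\Big(e+\frac{cL}d\Big)+\frac Cc\,(d+d\ln\kappa+\kappa^4).$$

Note that $\Psi_\nu(L)=\frac{d}{(1+\nu)c}\ln L+\mathcal O(1)$ as $L\to\infty$.

### 3.1 Revocable Newton steps

The core of the proof is an inequality for arbitrary input vectors. The parameter $\Lambda$ in it is free, and the algorithm does not use it.

**Lemma 1.** *Run Algorithm 1 with $\epsilon_t\le\epsilon\le1/4$. Let $u\in\mathcal S$ satisfy $g_t^\top(x_t-u)>-1$ for all $t\le T$, and put $m_t=\ln(1+g_t^\top(x_t-u))$. Then, for every $\Lambda>0$,*
$$\sum_{t=1}^T\big(m_t-\epsilon_t|m_t|\big)\le32\Gamma^2U^2+10d+\Big(\frac12+8\epsilon\Big)\left(d\ln\Big(1+\frac\Lambda\lambda\Big)+\sum_{t=1}^T\Big[\frac{\|g_t\|^2}\Lambda-\frac{\epsilon_t^2}2\Big]_+\right).\tag{4}$$

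*Proof.* Put $s_t=h_t^\top(z_t-u)$ and $l_t=\ln(1+s_t)$. By (3), $m_t\le l_t$. The map $x\mapsto x-\epsilon_t|x|$ is increasing, so it suffices to bound $\sum_t(l_t-\epsilon_t|l_t|)$. Rounds with $h_t=0$ contribute nothing, and we omit them. In the other rounds $0<\sigma_t\le\Gamma^2/\lambda\le1/64$, hence $a_t\le1/4$.

*The cost of a round.* We follow the quantity $\Phi=\frac12(z-u)^\top A(z-u)$. Between revocations in round $t$, its time derivative is $-h_t^\top(z-u)$. The matrix $A$ only decreases during Step 2. Therefore, after time $\alpha$ in that step,
$$0\le h_t^\top(z_t-z)\le\alpha\sigma_t .$$
So the motion in round $t$ changes $\Phi$ by at most $-s_t+\sigma_t/2$.

For the analysis, remove all terms that are still active after round $T$. Consider a term $(h_t,z_{t+1},\beta,a)$, and let $y\in[-a,a]$ be its tension when it is revoked or finally removed. Put $X=h_t^\top(z_{t+1}-u)$, so that $|X-s_t|\le\sigma_t$. Activating and later removing this term changes $\Phi$ by
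$$\frac\beta2X^2-\frac\beta2\Big(X-\frac y\beta\Big)^2=yX-\frac{y^2}{2\beta}\le ys_t+a\sigma_t-\frac{y^2}{2\beta}.$$

Let $y_t$ and $y_t'$ be these tensions for the two terms of round $t$. When $\epsilon_t=0$, expressions containing $y_t'$ are read as zero. Initially $\Phi\le\lambda U^2/2$, and at the end $\Phi\ge0$. Thus
$$\sum_ts_t\le\frac{\lambda U^2}2+\sum_t\left((y_t+y_t')s_t+\Big(\frac12+a_t+\epsilon_t\Big)\sigma_t-\frac{y_t^2}{2\beta_t}-\frac{\sigma_t\,y_t'^2}{\epsilon_t^2}\right).\tag{5}$$

Since $s_t-l_t\ge0$, we have
$$y_t's_t\le\epsilon_t|l_t|+\epsilon_t(s_t-l_t).$$
For $|v|<1$, the inequality $\ln x\le x-1$ at $x=(1+s_t)(1-v)$ gives
$$vs_t-(s_t-l_t)\le-v-\ln(1-v)\le\frac{v^2}{2(1-|v|)}.$$
Take $v=y_t/(1-\epsilon_t)$ and multiply by $1-\epsilon_t$. As $a_t+\epsilon_t\le1/2$, we get
$$y_ts_t-(1-\epsilon_t)(s_t-l_t)\le\frac{y_t^2}{2(1-a_t-\epsilon_t)}\le\frac{y_t^2}{2}(1+2a_t+2\epsilon_t)=\frac{y_t^2}{2\beta_t}-a_ty_t^2 .$$
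Substituting both bounds in (5) yields
$$\sum_t\big(l_t-\epsilon_t|l_t|\big)\le\frac{\lambda U^2}2+\sum_t\left(\Big(\frac12+a_t+\epsilon_t\Big)\sigma_t-a_ty_t^2-\frac{\sigma_t\,y_t'^2}{\epsilon_t^2}\right).$$

If a term of round $t$ was revoked, then $|y_t|=a_t$ or $|y_t'|=\epsilon_t>0$. One of the two subtracted quantities then equals $\sigma_t$, and the summand is nonpositive. Let $J$ be the set of rounds none of whose terms was revoked. We have shown that
$$\sum_t\big(l_t-\epsilon_t|l_t|\big)\le\frac{\lambda U^2}2+\sum_{t\in J}\Big(\frac12+a_t+\epsilon\Big)\sigma_t .\tag{6}$$

*The rounds in $J$.* Define
$$\tau_t=\frac{\epsilon_t^2}2,\qquad\bar\beta_t=\beta_t+\frac{\tau_t}{\sigma_t},\qquad b_t=\frac{\|h_t\|^2}\Lambda,\qquad N_t=\lambda I+\sum_{s\in J,\ s<t}\bar\beta_sh_sh_s^\top .$$
Fix $t\in J$. All terms contributing to $N_t$ are active when $\sigma_t$ is computed, so $q=h_t^\top N_t^{-1}h_t\ge\sigma_t$. Let $q'=h_t^\top(N_t+\Lambda I)^{-1}h_t$. Jensen's inequality for the concave function $x/(1+\Lambda x)$, applied in an eigenbasis of $N_t^{-1}$, gives $q'\le qb_t/(q+b_t)$.

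Consider the potential $P(N)=\ln\det(N+\Lambda I)-\ln\det N\ge0$. Its decrease $D_t=P(N_t)-P(N_{t+1})$ satisfies
$$D_t=\ln\frac{1+\bar\beta_tq}{1+\bar\beta_tq'}\ge\frac{\bar\beta_t(q-q')}{1+\bar\beta_tq}\ge\frac{\bar\beta_tq}{1+\bar\beta_tq}\cdot\frac q{q+b_t}\ge\frac{\bar\beta_t\sigma_t}{1+\bar\beta_t\sigma_t}\cdot\frac{\sigma_t}{\sigma_t+b_t}.$$
We have $\beta_t(\sigma_t+\tau_t)\le\bar\beta_t\sigma_t\le\sigma_t+\tau_t$. With $\mu_t=(1+\sigma_t+\tau_t)/\beta_t$ it follows that
$$\mu_tD_t\ge\frac{\sigma_t(\sigma_t+\tau_t)}{\sigma_t+b_t}\ge\sigma_t-[b_t-\tau_t]_+ .$$

Since $\sigma_t\le a_t/16$ and $\tau_t\le\epsilon/8$, we have $1\le\mu_t\le1+5a_t+3\epsilon\le3$. Put $E_t=D_t+[b_t-\tau_t]_+$. Then $\sigma_t\le\mu_tE_t$, which gives both $\sigma_t\le3E_t$ and $\sigma_t\le E_t+(5a_t+3\epsilon)\sigma_t$. Hence
$$\Big(\frac12+a_t+\epsilon\Big)\sigma_t\le\Big(\frac12+8\epsilon\Big)E_t+\frac72\,\sigma_t^{4/3}.\tag{7}$$
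Moreover, $\sum_{t\in J}D_t\le P(\lambda I)=d\ln(1+\Lambda/\lambda)$.

*The remainder.* For $t\in J$ let $N'=N_t+\frac13h_th_t^\top$. Since $\beta_t\ge2/5$, we have $N'\preceq N_{t+1}$. Also $h_t^\top N'^{-1}h_t\ge\sigma_t/(1+\sigma_t/3)$. The function $N\mapsto\operatorname{tr}N^{-1/3}$ is convex and decreasing on positive definite matrices. Using this, and then Jensen's inequality,
$$\operatorname{tr}N_t^{-1/3}-\operatorname{tr}N_{t+1}^{-1/3}\ge\frac19h_t^\top N'^{-4/3}h_t\ge\frac{(h_t^\top N'^{-1}h_t)^{4/3}}{9\,\Gamma^{2/3}}\ge\frac{\sigma_t^{4/3}}{10\,\Gamma^{2/3}}.$$
Summing gives $\sum_{t\in J}\sigma_t^{4/3}\le10\,d\,(\Gamma^2/\lambda)^{1/3}\le\frac52d$.

Finally, insert (7) and the two sums into (6), and use $\lambda U^2/2=32\Gamma^2U^2+d/2$ and $\|h_t\|\le\|g_t\|$. This proves (4). □

For $\nu=1$, a single untuned copy of Algorithm 1 already has the optimal coefficient.

**Corollary 1.** *Let the losses be $(H,1)$-smooth. Algorithm 1 run with $g_t=c\nabla_t$, $\Gamma=cG$ and $\epsilon_t=0$ satisfies, for all $T$ and $u\in\mathcal S$,*
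$$R_T(u)\le\frac d{2c}\ln\left(1+\frac{c^2HU^2\,(L_T(u)+HU^2)}{d^2}\right)+\frac Cc(d+\kappa^2).$$

*Proof.* Write $R=R_T(u)$ and $L=L_T(u)$, and assume $R>0$. Take $\Lambda=4H(L+R)/d$, so that $\sum_t\|\nabla_t\|^2/\Lambda\le d$ by (1). Then (2) and (4) give
$$R\le\frac d2\ln\Big(1+\frac{4HU^2(L+R)}{d^2}\Big)+8\kappa^2+11d .$$
If $R\le16\kappa^2$ we are done. Otherwise $y=(R-8\kappa^2)/d$ satisfies $R\le2dy$. Apply Lemma 3 in the Appendix with $X=1+4HU^2L/d^2$ and $h=2HU^2/d$. □

Orabona et al. [2012, eq. (5)] reach the coefficient $d/(2c)$ for the square loss by a separate argument. They ask whether their square loss results extend to exp-concave losses. Corollary 1 gives this extension for the leading coefficient.

### 3.2 Adapting to the loss of the competitor

We now mix copies of Algorithm 1 with different values of $\epsilon$. As in Sakaue [2026], the gradient sent to each copy is rescaled so that the error due to mixing cancels.

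**Algorithm 2** (Mixture)

*Initialize:* for each $j\ge1$, a weight $\omega_1^j=\frac1{j(j+1)}$ and a copy of Algorithm 1 with $\Gamma=\kappa G$. Copy $j$ uses $\epsilon_t^j=0$ for $t\le2^j$ and $\epsilon_t^j=2^{-j-3}$ for $t>2^j$.

For $t=1,2,\ldots$:

1. Collect the predictions $x_t^j$, play $w_t=\sum_j\omega_t^jx_t^j$, and receive $\nabla_t$.
2. Set $\alpha_t^j=1+\nabla_t^\top(w_t-x_t^j)$ and $\omega_{t+1}^j=\omega_t^j\alpha_t^j$.
3. Set $\theta_t^j=1-2\epsilon_t^j$ if $\alpha_t^j>1$, and $\theta_t^j=1$ otherwise. Send $g_t^j=\theta_t^j\nabla_t/\alpha_t^j$ to copy $j$.

Two applications of (2) give
$$\alpha_t^j\ge e^{\ell_t(w_t)-\ell_t(x_t^j)}\ge\frac1{1+\nabla\ell_t(x_t^j)^\top(x_t^j-w_t)}\ge\frac1\kappa .$$
Hence the weights stay positive and $\|g_t^j\|\le\kappa\|\nabla_t\|\le\Gamma$. By the choice of $w_t$, the weights always sum to one. All copies with $2^j\ge t$ coincide through round $t$, so only $\mathcal O(\ln (t+1))$ copies have to be run.

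*Proof of Theorem 1.* Write $R=R_T(u)$ and $r_t=\ell_t(w_t)-\ell_t(u)$. We may assume $R\ge0$. Nonnegativity of the losses gives $\sum_t|r_t|\le R+2L$.

In Part 1, set $\epsilon=\epsilon_t$, $k=1$ and $\Omega=0$. In Part 2, consider the copy $j=1+\lceil\log_2(1+L/d)\rceil$, drop the superscript $j$, and set $\epsilon=2^{-j-3}$, $k=\kappa$ and $\Omega=\ln(j(j+1))$. In both cases
$$\|g_t\|\le k\|\nabla_t\|,\qquad\Gamma=kG,\qquad16(1+L/d)\le1/\epsilon\le32(1+L/d).$$

We claim that, with $m_t$ as in Lemma 1,
$$R-3\epsilon(R+2L)\le\Omega+\sum_t\big(m_t-\epsilon_t|m_t|\big).\tag{8}$$
In Part 1 this follows from $r_t\le m_t$, which is (2).

In Part 2, put $p_t=\ln\alpha_t$. By (2) and convexity of the exponential,
$$1+g_t^\top(x_t-u)=1-\theta_t+\theta_t\,\frac{1+\nabla_t^\top(w_t-u)}{\alpha_t}\ge e^{\theta_t(r_t-p_t)}.$$
So $m_t$ is defined and $m_t\ge\theta_t(r_t-p_t)$. The choice of $\theta_t$ ensures $\theta_t(p_t+\epsilon_t|p_t|)\le(1-\epsilon_t)p_t$. Therefore
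$$m_t-\epsilon_t|m_t|\ge\theta_t(r_t-\epsilon_t|r_t|)-\theta_t(p_t+\epsilon_t|p_t|)\ge r_t-3\epsilon|r_t|-(1-\epsilon_t)p_t .$$
Every prefix sum of the $p_t$ is at most $\Omega$, because no weight exceeds one. The sum $\sum_t(1-\epsilon_t)p_t$ is a convex combination of two prefix sums. This proves (8).

Next we apply Lemma 1 with
$$\Lambda=k^2\min\left\{(8H/\epsilon)^{\frac2{1+\nu}},\ 2G^2/\epsilon^2\right\}.$$
For $\xi_t=\|g_t\|/\sqrt\Lambda$ we have
$$\xi_t^2\le\frac{\epsilon^2}2+\frac\epsilon2\,\ell_t(w_t).\tag{9}$$
This is clear if the minimum is attained by its second entry. Otherwise (1) gives $\xi_t^{1+\nu}\le\frac\epsilon2\ell_t(w_t)^\nu$. If $\xi_t\le\epsilon/2$, then (9) holds. If $\xi_t>\epsilon/2$, then $\nu>0$, and division by $\xi_t^{1-\nu}\ge(\epsilon/2)^{1-\nu}$ yields $\xi_t^{2\nu}\le(\frac\epsilon2\ell_t(w_t))^\nu$. So (9) holds in every case.

We have $\epsilon_t=\epsilon$ in all but at most $1/\epsilon$ rounds. By (9), the last sum in (4) is thus at most $\frac\epsilon2(L+R)+1$. Furthermore $\Lambda/\lambda\le\epsilon^{-2}$, so $\epsilon\ln(1+\Lambda/\lambda)\le1$. Combining (4) and (8), with $\epsilon\le1/16$ and $\epsilon L\le d/16$, we obtain
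$$(1-4\epsilon)R\le W,\qquad\text{where}\quad W=\frac d2\ln\Big(1+\frac\Lambda\lambda\Big)+\Omega+32\Gamma^2U^2+20d .$$
Since $\epsilon\Omega\le1$, it follows that $R\le(1+6\epsilon)W\le W+C(d+\Gamma^2U^2)$.

Finally, $\lambda\ge d/U^2$ and $8/\epsilon\le256(1+L/d)$ give
$$\frac d2\ln\Big(1+\frac\Lambda\lambda\Big)\le\Psi_\nu(L)+d\ln(256k).$$
Both parts now follow from $\Gamma U\le k\kappa$ and, in Part 2, from $\Omega\le2\ln\ln(e+L/d)+C$. □

## 4 Lower bounds

In this section we show that the coefficient in Theorem 1 is optimal for every $\nu$ and on every domain. The argument is based on the sum of Shtarkov [1987] for $d$ biased coins. We flatten each logarithmic loss just beyond a running estimate of the competitor. This makes the competitor's loss small and preserves the regret.

**Theorem 2.** *Fix $\mathcal S,U,c,G,H$ and $\nu\in(0,1]$. For all sufficiently large $L$,*
$$\mathcal R_\nu(L)\ge\frac d{(1+\nu)c}\ln\frac{c^2HL}d+\frac{\ln\operatorname{vol}(\mathcal S)}c-\frac{Cd}c .$$
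*The same holds for $\nu=0$ and $H=G/4$, after subtracting $\frac dc\ln\kappa$ on the right. For $\nu=1$,*
$$\mathcal R_1(L)\ge\frac d{2c}\ln\frac{2c^2HL}{\pi d}+\frac{\ln\operatorname{vol}(\mathcal S)}c-o(1)\qquad\text{as }L\to\infty.\tag{10}$$
*These bounds also hold for the expected regret of randomized algorithms that observe each loss function in full.*

*Proof.* The construction has parameters $n\in\mathbb N$, $\tau>0$, $b>2$ and $0<\gamma\le1/(2U)$. There are $T=dn$ rounds, indexed in lexicographic order by pairs $(i,k)$ with $i\le d$ and $k\le n$. Each round carries a sign $y_{ik}\in\{-1,1\}$. Let $\bar y_{i,m}$ be the average of $y_{i1},\dots,y_{im}$.

*The losses.* Put $\mu_{i1}=0$ and $\Delta_1=1$. For $k\ge2$, let $m$ be the largest power of two smaller than $k$, and put
$$\mu_{ik}=\bar y_{i,m},\qquad\Delta_k=b\,n^{1/4}m^{-3/4}.$$
At most $m$ indices $k$ share a given $m$. Hence $\sum_k\Delta_k\le1+b\sqrt n/(1-2^{-1/4})\le7b\sqrt n$.

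Let $\chi(s)$ equal $0$ for $s\le0$, $\;s^2/(2\tau)$ for $0\le s\le\tau$, and $s-\tau/2$ for $s\ge\tau$. Define
$$\phi_{ik}(v)=\ln(1+\gamma y_{ik}v_i),\qquad\zeta_{ik}=\min\Big\{\tau+\ln(1+y_{ik}\mu_{ik}+\Delta_k),\ \max_{\mathcal S}\phi_{ik}\Big\},$$
$$\ell_{ik}(v)=\chi\big(\zeta_{ik}-\phi_{ik}(v)\big).$$
This loss is continuously differentiable and has minimum zero on $\mathcal S$.

As a function of $v_i$, we have $\phi''=-\phi'^2$. So, away from two points, $\ell''=(\chi''+\chi')\phi'^2\ge\ell'^2$. The loss is therefore $1$-exp-concave. Its gradient has norm at most $\gamma'\chi'$, where $\gamma'=\gamma/(1-\gamma U)$. Since $0\le\chi'\le1$ and $\chi'^2\le2\chi/\tau$, we have $\chi'^{1+\nu}\le\chi'^{2\nu}\le(2\chi/\tau)^\nu$. Thus the loss belongs to our class provided that
$$\gamma'\le G\qquad\text{and}\qquad\gamma'^{1+\nu}(2/\tau)^\nu\le4H.\tag{11}$$

*The competitor.* Define $\hat u=\hat u(y)$ by $\hat u_i=\bar y_{i,n}/\gamma$. Call a sign sequence $y$ *good* if

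- the ball of radius $2\tau/\gamma$ around $\hat u$ lies in $\mathcal S$, and
- $|\mu_{ik}-\bar y_{i,n}|\le\Delta_k$ for all $i$ and $k$.

On $\mathcal S$ we have $1+\gamma y_{ik}v_i\in[\frac12,\frac32]$. For a good sequence, both entries in the definition of $\zeta_{ik}$ are therefore at least $\tau+\phi_{ik}(\hat u)$, and the first is at most $\tau+\phi_{ik}(\hat u)+4\Delta_k$. So $\chi$ is evaluated in its linear part at $\hat u$, and
$$L_T(\hat u)\le d\,\big(n\tau/2+28b\sqrt n\big).\tag{12}$$

Since $\chi(s)\ge s-\tau/2$ for all $s$, on a good sequence
$$R_T(\hat u)\ge\sum_{i,k}\big(\phi_{ik}(\hat u)-\phi_{ik}(w_{ik})\big)=\ln\frac{P_{\hat u}(y)}{Q(y)} .$$
Here $w_{ik}$ is the learner's prediction in round $(i,k)$, and
$$P_u(y)=\prod_{i,k}\frac{1+\gamma y_{ik}u_i}2,\qquad Q(y)=\prod_{i,k}\frac{1+\gamma y_{ik}(w_{ik})_i}2 .$$
Each prediction depends only on earlier signs, so $Q$ is a probability distribution. For a randomized learner, replace each prediction by its expectation and use the concavity of $\phi_{ik}$. It follows that some good sequence has regret at least $\ln Z$, where $Z=\sum_{y\text{ good}}P_{\hat u(y)}(y)$.

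*Counting.* Fix the value of $\hat u$. The sequences having this value are equally likely under $P_{\hat u}$. For a uniformly random one, the $d$ coordinates are independent, and $\bar y_{i,m}$ has mean $\bar y_{i,n}$ and variance at most $1/m$. By Chebyshev's inequality, the second condition of goodness fails in coordinate $i$ with probability at most $b^{-2}\sum_m\sqrt{m/n}\le4/b^2$. The sum here is over the powers of two below $n$.

Now let $n\to\infty$ with $n\gamma\to\infty$ and $\tau/\gamma\to0$. The values of $\hat u$ form a grid of mesh $2/(n\gamma)$. The number of them that satisfy the first condition is $(1+o(1))\operatorname{vol}(\mathcal S)(n\gamma/2)^d$. By Stirling's formula, uniformly over these values, the sequences with value $\hat u$ have total $P_{\hat u}$-probability at least $(1-o(1))(2/(\pi n))^{d/2}$. Hence
$$\ln Z\ge\ln\operatorname{vol}(\mathcal S)+\frac d2\ln\frac{n\gamma^2}{2\pi}+d\ln\Big(1-\frac4{b^2}\Big)-o(1).\tag{13}$$

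*The parameters.* Fix $\alpha>0$, and take
$$n=\left\lfloor\frac{L^2}{d^2(\alpha+28b)^2}\right\rfloor,\qquad\tau=\frac{2\alpha}{\sqrt n}.$$
By (12), $L_T(\hat u)\le L$. For $\nu>0$, define $\gamma$ through $\gamma'^{1+\nu}=4H(\tau/2)^\nu$. Then $\gamma\sim\gamma'\to0$ as $L\to\infty$, so (11) and $\gamma U\le1/2$ eventually hold. Moreover,
$$(\gamma\sqrt n)^{1+\nu}\sim\frac{4HL}d\cdot\frac{\alpha^\nu}{\alpha+28b}.\tag{14}$$
For $\nu=0$ take $\gamma=G/\kappa$. Then $\gamma U<1/2$ and $\gamma'\le G=4H$, and (14) holds with its right side divided by $\kappa$.

In both cases $\gamma\sqrt n\to\infty$, so (13) applies. The choice $\alpha=1$, $b=3$ gives the first two claims. For (10), let $L\to\infty$, then $\alpha\to\infty$, and then $b\to\infty$. □

For $\nu>0$ the losses above also have Hölder gradients in the usual sense. Their derivative ranges over an interval of length $\gamma'$, and their second derivative is at most $(1+1/\tau)\gamma'^2$. The Hölder constant is thus at most $4H$ once $\tau\le1$.

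Theorems 1 and 2 together give the result announced in the introduction.

**Corollary 2.** *For every $\nu\in[0,1]$, with all other parameters fixed,*
$$\mathcal R_\nu(L)=\frac d{(1+\nu)c}\ln L+\mathcal O(1)\qquad\text{as }L\to\infty .$$

The bounds also agree in their dependence on $d$, $H$ and $U$. If $\mathcal S$ is the ball of radius $U$, then $\operatorname{vol}(\mathcal S)\ge(2U/\sqrt d)^d$. For $\nu>0$ and large $L$ this gives $|\mathcal R_\nu(L)-\Psi_\nu(L)|\le C(d+\kappa^2)/c$.

## 5 Smooth losses

We now show that (10) is an equality. The algorithm is a continuous mixture with damped linear updates, in the style of Prod [Cesa-Bianchi et al., 2007] and Soft-Bayes [Orseau et al., 2017]. It runs on a shrinking neighborhood of $\mathcal S$, so that every competitor, even one on the boundary, can be perturbed symmetrically.

**Algorithm 3** (Damped mixture)

*Input:* $\eta\in(0,1/2]$.

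*Initialize:* $\Gamma=\kappa/U$, $\;V_0=9\Gamma^2d^2/\eta^3$ and $F_1\equiv1$.

For $t=1,2,\ldots$:

1. Set $\eta_t=\eta\sqrt{V_0/V_{t-1}}$, $\;\theta_t=1-\eta_t$ and $\rho_t=\eta_t/(3\Gamma)$. Let $\mathcal S_t$ be the set of points within distance $\rho_t$ of $\mathcal S$.
2. Let $z_t$ be the barycenter of the measure $F_t(v)\,dv$ on $\mathcal S_t$. Play $w_t=\Pi(z_t)$.
3. Let $h_t$ be the correction of $\nabla_t$ at $z_t$. Set $F_{t+1}(v)=F_t(v)\big(1+\theta_th_t^\top(z_t-v)\big)$ and $V_t=V_{t-1}+\|\nabla_t\|^2$.

**Theorem 3.** *Let the losses be $(H,1)$-smooth. Algorithm 3 with $\eta=1/(2\kappa)$ satisfies, for all $T$ and $u\in\mathcal S$,*
$$R_T(u)\le\frac d{2c}\ln\left(\kappa^5+\frac{c^2HU^2\,(L_T(u)+HU^2)}{d^2}\right)+\frac{Cd}c.\tag{15}$$
*Moreover, as $L\to\infty$,*
$$\mathcal R_1(L)=\frac d{2c}\ln\frac{2c^2HL}{\pi d}+\frac{\ln\operatorname{vol}(\mathcal S)}c+o(1).\tag{16}$$

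The gradient bound enters (15) only through an additive term inside the logarithm. It does not appear in (16).

*Proof.* For $u\in\mathcal S$ put $s_t=h_t^\top(z_t-u)$. By (2) and (3), $s_t>-1$ and $R_T(u)\le\sum_t\ln(1+s_t)$. Since $\|h_t\|\le\Gamma$, the update factor of round $t$ is at least $\eta_t-\Gamma\rho_t>0$ on $\mathcal S_t$. By the choice of $z_t$, the update preserves the integral over $\mathcal S_t$. The sets $\mathcal S_t$ decrease, so
$$\int_{\mathcal S_{T+1}}F_{T+1}\le\operatorname{vol}(\mathcal S_1).$$

Fix $u$ and let $\Sigma_T=\sum_{t\le T}\theta_t\ln(1+s_t)$. If $\|v\|\le\rho_{T+1}$, then $|h_t^\top v|\le\eta_t/3$ for all $t\le T$. The inequality of arithmetic and geometric means and Lemma 2 in the Appendix give
$$\frac{F_{T+1}(u+v)+F_{T+1}(u-v)}2\ge\exp\Big(\Sigma_T-\frac12\sum_{t\le T}(h_t^\top v)^2\Big).$$
The average of $\sum_t(h_t^\top v)^2$ over a centered sphere of radius $r$ is at most $V_Tr^2/d$. Apply Jensen's inequality on each sphere, and note that $\rho_{T+1}^2V_T=d^2/\eta$. We get
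$$\operatorname{vol}(\mathcal S_1)\ge e^{\Sigma_T}\int_{\|v\|\le\rho_{T+1}}e^{-V_T\|v\|^2/(2d)}\,dv=e^{\Sigma_T}\Big(\frac{2\pi d}{V_T}\Big)^{d/2}\,\mathbb P\big(\|\xi\|^2\le d/\eta\big),$$
where $\xi$ is a standard Gaussian vector. By Markov's inequality the probability is at least $1-\eta\ge e^{-2\eta}$. Hence, for every $T\ge0$,
$$\Sigma_T\le B_T,\qquad\text{where}\quad B_T=\ln\operatorname{vol}(\mathcal S_1)+\frac d2\ln\frac{V_T}{2\pi d}+2\eta .$$
In particular $B_0\ge0$.

We next remove the damping. The sequence $1/\theta_t$ is nonincreasing, and $1/\theta_t\le1+2\eta_t$. Summation by parts gives
$$\sum_{t=1}^T\ln(1+s_t)=\frac{\Sigma_T}{\theta_T}+\sum_{t<T}\Sigma_t\Big(\frac1{\theta_t}-\frac1{\theta_{t+1}}\Big)\le\frac{B_0}{\theta_1}+\sum_{t=1}^T\frac{B_t-B_{t-1}}{\theta_t}\le B_T+2\eta B_0+d\sum_{t=1}^T\eta_t\ln\frac{V_t}{V_{t-1}} .$$
Since $V_t\le2V_{t-1}$, the last sum is at most $\eta\sqrt{2V_0}\int_{V_0}^\infty x^{-3/2}dx\le3\eta$. Writing $R=R_T(u)$ and using (1) to bound $V_T$, we arrive at
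$$R\le\ln\operatorname{vol}(\mathcal S_1)+\frac d2\ln\frac{V_0+4H(L_T(u)+R)}{2\pi d}+\eta\,(2B_0+5d).\tag{17}$$

For (15), take $\eta=1/(2\kappa)$. Then $\mathcal S_1$ lies in a ball of radius $2U$, whose volume is at most $(8\pi eU^2/d)^{d/2}$. Also $V_0U^2/d^2=72\kappa^5$, and so $\eta B_0\le Cd$. Thus (17) gives
$$\frac Rd\le\frac12\ln\Big(\kappa^5+\frac{4HU^2(L_T(u)+R)}{d^2}\Big)+C .$$
We may assume $R\ge0$. Lemma 3 with $y=R/d$ and $h=HU^2/d$ then yields (15).

For (16), fix any $\eta\in(0,1/2]$. If $L_T(u)\le L$, then (17) first shows that $R\le\mathcal O(\ln L)$, uniformly in $T$, in $u$ and in the losses. Substituting this back into (17),
$$\limsup_{L\to\infty}\Big(\mathcal R_1(L)-\frac d2\ln\frac{2HL}{\pi d}\Big)\le\ln\operatorname{vol}(\mathcal S_1)+\eta\,(2B_0+5d).$$
As $\eta\to0$ we have $B_0=\mathcal O(\ln(1/\eta))$ and $\operatorname{vol}(\mathcal S_1)\to\operatorname{vol}(\mathcal S)$. Together with (10), this proves (16). □

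## 6 Conclusions and open problems

We have determined the minimax small-loss regret for exp-concave losses up to an additive constant for every Hölder exponent, and up to a vanishing term for smooth losses. Smoothness affects the coefficient of $\ln L$ only through the factor $1/(1+\nu)$. The gradient bound and the radius of the domain do not affect it.

Three questions remain. First, we do not know the constant term for $\nu<1$, and the powers of $\kappa$ in Theorem 1 are probably loose. Second, for $\nu<1$ we do not know whether the $\ln\ln L$ paid for not knowing $L$ is necessary. Third, Algorithm 1 stores its active terms and Algorithm 3 computes barycenters. It would be useful to attain the same small-loss bounds with the time and memory of ONS.

## Appendix

We collect here the two elementary inequalities used above.

**Lemma 2.** *Let $0<\eta\le1/2$, $\theta=1-\eta$, $s>-1$ and $|y|\le\eta/3$. Then*
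$$\big(1+\theta(s+y)\big)\big(1+\theta(s-y)\big)\ge(1+s)^{2\theta}e^{-y^2}.$$

*Proof.* Put $q=(1+s)^\theta$ and $p=1+\theta s=\eta+\theta q^{1/\theta}$. Then $p\ge q$, and the left side equals $p^2-\theta^2y^2$. Since $e^{-y^2}\le1/(1+y^2)$, it suffices to prove
$$p^2-q^2\ge y^2\,\frac{\theta^2(1+y^2)-q^2}{1+y^2}.$$
This is clear unless $q<\theta\sqrt{1+y^2}$, which we now assume. As $\theta\sqrt{1+y^2}\le1-\eta/2$, the right side is at most $y^2(1-q^2)\le\frac29\eta^2(1-q)$.

As a function of $q$, the difference $p-q$ vanishes at $q=1$ together with its derivative. Its second derivative is $\frac\eta\theta q^{1/\theta-2}\ge\eta$ on $(0,1]$. So $p-q\ge\frac\eta2(1-q)^2$. Also $(1-q)(p+q)\ge(1-q)(\eta+q)\ge\eta/2$ on $[0,1-\eta/2]$, by concavity. Hence $p^2-q^2\ge\frac14\eta^2(1-q)$, which is enough. □

**Lemma 3.** *Let $X\ge1$ and $h,y\ge0$ satisfy $y\le\frac12\ln(X+4hy)+C_0$. Then $y\le\frac12\ln(X+h^2)+C_1$, where $C_1$ depends only on $C_0$.*

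*Proof.* We have $e^{2y}\le e^{2C_0}(X+2h^2+2y^2)$. There is a $C_2$, depending only on $C_0$, such that $2e^{2C_0}y^2\le\frac12e^{2y}+C_2$ for all $y\ge0$. Hence $e^{2y}\le(4e^{2C_0}+2C_2)(X+h^2)$. □
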